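# Network Connectivity Tracking: Approximating Every Top-r Eigenvalue Average in Subpolynomial Amortized Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The epidemic threshold, the natural connectivity and other standard connectivity measures are functions of a network's adjacency eigenvalues. Algorithms that optimize them need to know how the eigenvalues move as the network is edited. The fast update rules in common use depend on an eigen-gap or on the network being close to low rank. We show that neither assumption is needed.

For every fixed $\varepsilon>0$ and any undirected $n$-node network under polynomially many edge insertions and deletions, we maintain the average of the $r$ largest eigenvalues to within $\varepsilon\lambda_1$, *simultaneously for all* $r=1,\dots,n$. Apart from an $n^{1+o(1)}$ setup cost, the amortized cost per update is $\exp(O((\log n\log\log n)^{2/3}))=n^{o(1)}$ arithmetic operations. The same bound holds for any fixed number of individual top and bottom eigenvalues, and for the natural connectivity $\nu$ with error $\varepsilon\max\{1,\nu\}$. The algorithm is randomized and succeeds with high probability even if updates depend on its earlier answers. In contrast, under the OMv conjecture, relative error $n^{-2}$ in $\lambda_1$ requires polynomial update time.

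## 1 INTRODUCTION

Immunizing a population and hardening an infrastructure system are both done by editing a network and observing its connectivity. The usual measures are spectral. The leading eigenvalue governs the epidemic threshold, and the natural connectivity, a measure of robustness, depends on all $n$ eigenvalues.

Recomputing such a measure after each edit takes at least linear time. Chen, Peng, Ying and Tong [7] identify the fast and accurate update of the top-$r$ eigenvalues as the main algorithmic obstacle in connectivity optimization. They observe that perturbation formulas break down when the eigen-gap is small, and propose CONTAIN, which instead updates a rank-$r$ approximation of the adjacency matrix. Each such update is exact for the approximation. However, the discarded part of the spectrum is never recovered, and it can become dominant as the network changes (Section 3.1).

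This leaves open whether the spectrum of an *arbitrary* network can be followed through a long sequence of edits, with a guarantee, at nearly constant cost per edit. Algebraic methods maintain the largest eigenvalue with about $n^{1.407}$ operations per update [6]. The dynamic power method [1] takes polylogarithmic time, but it follows one eigenvalue under non-adaptive updates $\mathbf A\leftarrow\mathbf A-\mathbf v\mathbf v^\top$, and an edge update does not have this form. We know of no published subpolynomial bound for the second adjacency eigenvalue or the natural connectivity of a general network.

We answer the question positively for undirected networks. Our contributions are the following.

- *A gap-free algorithm.* We give an algorithm, LEDGER, that maintains a positive, convex, monotone spectral sum to relative error $\eta$. Its amortized time is $n^{o(1)}$ whenever the steepness of the summand, divided by $\eta$, is at most $\log^{2-c}n$ (Theorem 2). This range is wide enough to detect a single outlier among $n$ eigenvalues. For fixed accuracy, it yields every top-$r$ average (Theorem 3), any fixed number of extreme eigenvalues, and the natural connectivity (Corollary 4).
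- *Limits.* Under the OMv conjecture, subpolynomial time is impossible at relative error $n^{-2}$ (Theorem 1). A known reduction also rules out directed networks and multiplicative approximation of the triangle count.

## 2 PROBLEM DEFINITION

Table 1 lists the notation. Matrix norms are spectral norms, and a scalar added to a matrix stands for that multiple of the identity.

**Table 1: Main symbols.**

| Symbol | Meaning |
|---|---|
| $G$, $\mathbf A$ | a simple undirected network on $n$ nodes and its adjacency matrix |
| $\lambda_1\ge\dots\ge\lambda_n$ | the eigenvalues of $\mathbf A$; note that $\lambda_1=\lVert\mathbf A\rVert$ |
| $s_r$ | the top-$r$ average $(\lambda_1+\dots+\lambda_r)/r$ |
| $\nu$ | the natural connectivity $\ln(\frac1n\sum_i e^{\lambda_i})$ |
| $T$ | the number of updates |
| $x_+$ | $\max\{x,0\}$ |
| $\operatorname{tr}_+\mathbf M$ | the sum of the positive eigenvalues of a symmetric $\mathbf M$ |

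### 2.1 Network Connectivity Measures

We consider spectral sums
$$C_\varphi(G)=\sum_{i=1}^n\varphi(\lambda_i).$$
For $\Lambda,\beta\ge1$, call $\varphi$ *$(\Lambda,\beta)$-admissible* if on $[-\Lambda,\Lambda]$ it is positive, differentiable, convex and monotone, with $2\Lambda|\varphi'|\le\beta\varphi$. We call $\beta$ the *steepness*.

The exponential is admissible with $\beta=2\Lambda$. For $a\Lambda\ge1$, every translate of $\mathrm{sp}_a(x)=a^{-1}\ln(1+e^{ax})$ is admissible with $\beta=2a\Lambda$. For all $a,u>0$,
$$x_+\le \mathrm{sp}_a(x)\le(x+u)_++e^{-au}/a. \tag{1}$$
The upper bound holds because $0<\mathrm{sp}_a'<1$, so $\mathrm{sp}_a(x)-(x+u)_+$ peaks at $x=-u$.

### 2.2 Network Connectivity Tracking

**Problem 1. Network Connectivity Tracking.**

**Given:** *an initially empty network on $n$ nodes, and $T\le n^{O(1)}$ edge insertions and deletions arriving one at a time.*

**Output:** *after each update, an estimate of a prescribed connectivity measure.*

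An initial network is loaded by insertions, and a node is deleted by deleting its edges. Updates may be *adaptive*: they may depend on all earlier answers and random choices, as they do inside an optimization loop.

We count operations on real numbers. Elementary functions, evaluations of $\varphi$, and uniform or Gaussian draws have unit cost. *Amortized time* $f$ means total time $O((n+T)f)$. *With high probability* (w.h.p.) means with probability $1-n^{-k}$ for any desired constant $k$. Throughout, $c>0$ is an arbitrarily small constant and $n$ is sufficiently large.

## 3 FUNDAMENTAL LIMITS

### 3.1 Theoretic Challenges

Updating only the top-$r$ eigen-pairs cannot solve Problem 1. Take $r$ disjoint copies of $K_{h+1}$ together with either a $K_h$ or $h$ isolated nodes, and delete the large cliques. The initial top-$r$ eigen-pairs and all perturbations are identical in the two cases. Yet the final value of $\lambda_1$ is $h-1$ in one case and $0$ in the other.

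For limits that apply to all algorithms, we use the Online Matrix-Vector (OMv) conjecture. It has the following consequence [14, Section 2.2]. Given an $N\times N$ zero-one matrix $\mathbf M$, no algorithm with error probability at most $1/3$ can decide whether $\mathbf u^\top\mathbf M\mathbf v>0$, for $N$ pairs of zero-one vectors arriving online, in total time $O(N^{3-c})$.

### 3.2 Fundamental Limit #1: High Accuracy

**Theorem 1. Hardness of accurate tracking.** *Under the OMv conjecture, $\lambda_1$ cannot be maintained w.h.p. to relative error $n^{-2}$ in amortized time $n^{1/6-c}$.*

*Proof.* Let $q=\lceil N^{1/3}\rceil$ and $h=64q^6$. Cut $\mathbf M$ into $q\times q$ blocks and build a separate bipartite graph for each. Add two hubs with $h$ private leaves each, so that $n=\Theta(N^2)$.

To process a block, join one hub to its rows selected by $\mathbf u$ and the other to its columns selected by $\mathbf v$. Detach leaves so that both hub degrees remain $h$. Let $w$ be the block's contribution to $\mathbf u^\top\mathbf M\mathbf v$.

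Let $\mathbf A_0$ be the adjacency matrix without the hubs, and let $\mathbf x_1,\mathbf x_2$ indicate the hubs' neighborhoods. Then $\|\mathbf A_0\|\le q$, and $\lambda=\lambda_1$ lies in $[8q^3,8q^3+q]$. The matrix $\lambda-\mathbf A$ is positive semidefinite and singular, and hence so is its Schur complement onto the hubs. Thus $\lambda$ is the top eigenvalue of the $2\times2$ matrix with entries $\sum_{k\ge0}\mathbf x_i^\top\mathbf A_0^k\mathbf x_j/\lambda^{k+1}$.

The term $k=0$ is $(h/\lambda)\mathbf I$. The term $k=1$ has zero diagonal and off-diagonal entries $w/\lambda^2$. The rest has norm at most $2q^3/\lambda^3\le1/(4\lambda^2)$. Therefore
$$|\lambda^3-h\lambda-w|\le1/4.$$
A relative error of $n^{-2}$ in $\lambda$ changes $\lambda^3-h\lambda$ by $O(1/N)$, so rounding recovers $w$. We then undo the changes. All blocks and rounds together use $O(N^3/q)$ updates, which take time $O(N^{3-2c})$. □

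### 3.3 Fundamental Limit #2: Directions and Triangles

The following reduction is standard [14]. Direct the edges of $\mathbf M$ from rows to columns. Add a node with arcs to the rows selected by $\mathbf u$ and from the columns selected by $\mathbf v$. The spectral radius is nonzero exactly when $\mathbf u^\top\mathbf M\mathbf v>0$, and the same holds for the triangle count of the underlying undirected network. Under OMv, neither quantity has any multiplicative approximation in amortized time $n^{1-c}$.

## 4 ALGORITHM AND ANALYSIS

Our main results are as follows. In each, w.h.p. all answers are correct and the time bound holds, including under adaptive updates.

**Theorem 2. Tracking spectral sums.** *Let $\varphi$ be $(\Lambda,\beta)$-admissible, let $0<\eta\le1$, and suppose $\beta/\eta\le\log^{2-c}n$. Suppose queries are made only at times when $\lambda_1\le\Lambda$. Then $C_\varphi(G)$ can be reported within a factor $1\pm\eta$ at every query, in amortized time*
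$$\exp\Big(O\big((\beta\eta^{-1}\log n)^{1/3}(\log\log n)^{2/3}\big)\Big)=n^{o(1)}.$$

**Theorem 3. Tracking all top-$r$ averages.** *Let $(\log n)^{c-1/2}\le\varepsilon\le1$. For an arbitrary undirected network, one can maintain $O(1/\varepsilon)$ numbers that give, for any $r\le n$ and in time $O(1/\varepsilon)$, an estimate*
$$s_r\le\tilde s_r\le s_r+\varepsilon\lambda_1 .$$
*The same holds for the top-$r$ averages of $-\mathbf A$. The amortized time is*
$$\exp\Big(O\big((\varepsilon^{-1}\log n\log\log n)^{2/3}\big)\Big)=n^{o(1)}.$$

**Corollary 4. Individual eigenvalues and natural connectivity.** *For fixed $\varepsilon,\alpha\in(0,1]$, the following can be maintained in amortized time $\exp(O((\log n\log\log n)^{2/3}))$.*

1. *For any requested $i\le n/2$, a number between $\lambda_{\lfloor(1+\alpha)i\rfloor}-\varepsilon\lambda_1$ and $\lambda_i+\varepsilon\lambda_1$. For $i<1/\alpha$, this is $\lambda_i\pm\varepsilon\lambda_1$. The symmetric statement holds at the bottom of the spectrum.*
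2. *The natural connectivity $\nu$, with error at most $\varepsilon\max\{1,\nu\}$.*

In particular, these quantities can be followed through the complete dismantling of an $m$-edge network, in any adaptive order of node or edge deletions, in total time $(n+m)n^{o(1)}$.

### 4.1 Algorithmic Challenges

**Locality.** We want to measure the effect of a batch of updates in time nearly proportional to its size. Detecting one eigenvalue among $n$ requires steepness about $\log n$, and walks of that length can reach the whole network. We split the matrix smoothly into a part near the batch and a part far from it. A cutoff of depth $D$ perturbs the matrix by only $O(D^{-2})$, so the depth can be about $\sqrt\beta$ rather than $\beta$. Convexity lets us cancel the far part without computing it.

**Hubs.** Even one step from a high-degree node can reach the whole network. We therefore replace graph distance by the logarithm of a matrix built from short walks that start at the batch. The near part then has low rank regardless of degrees, and we can construct it by sampling walks.

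**Cancellation.** If deletions destroy most of the connectivity, errors made earlier swamp what remains. We keep reference matrices whose values can only decrease during their lifetimes, and we refresh one when its value has dropped noticeably. This can happen only a few times per lifetime.

### 4.2 LEDGER: The Proposed Algorithm

Replacing $\mathbf A$ by $-\mathbf A$ if necessary, assume $\varphi$ is nondecreasing. Let $\mathbf A(t)$ be the matrix after $t$ updates, and put
$$\mathbf B(t)=\tfrac12\big(\mathbf I+\mathbf A(t)/\Lambda\big),\qquad \psi(x)=\varphi(\Lambda(2x-1)),\qquad F(\mathbf M)=\operatorname{tr}\psi(\mathbf M).$$
Then $0\le\psi'\le\beta\psi$ on $[0,1]$. At query times, $0\preceq\mathbf B(t)\preceq\mathbf I$ and $F(\mathbf B(t))=C_\varphi(G)$.

To *mask* a set of nodes is to set their rows and columns to zero. Masking a positive semidefinite matrix increases none of its ordered eigenvalues, so it does not increase $F$.

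**Lemma 5. Local differences.** *Let $t'\le t$ be query times, with $t$ the current time. Let $\mathcal U$ contain the endpoints of updates $t'+1,\dots,t$. Obtain $\mathbf B$ from $\mathbf B(t')$ and $\mathbf B'$ from $\mathbf B(t)$ by masking given subsets of $\mathcal U$. For $0<\kappa\le1$, using fresh randomness, one can compute a number $d$ such that w.h.p.*
$$\big|d-(F(\mathbf B')-F(\mathbf B))\big|\le\kappa\,\big(F(\mathbf B)+F(\mathbf B')\big).$$
*The time is $(1+|\mathcal U|+t-t')(\log n)^{O(\sqrt{\beta/\kappa})}$, given a data structure with polylogarithmic amortized update time.*

*Proof.* See the Appendix. □

For an integer $L\ge1$ chosen below, set
$$b=\lceil n^{1/L}\rceil,\qquad\theta=\frac1{4(L+1)},\qquad\kappa=\frac{\eta\theta}{20}.$$
The algorithm has levels $j=0,\dots,L$. The level-$j$ *epoch* of time $t$ is $\lfloor t/b^j\rfloor$. Let $\mathcal X_j(t)$ consist of the endpoints of updates $b^j\lfloor t/b^j\rfloor+1,\dots,t$, and let $\mathcal X_{L+1}(t)$ be the set of all nodes. Let $\mathbf B_j(t)$ be $\mathbf B(t)$ with $\mathcal X_j(t)$ masked. Thus $\mathbf B_0(t)=\mathbf B(t)$ and $\mathbf B_{L+1}(t)=\mathbf 0$.

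The sets $\mathcal X_j(t)$ grow with $j$, and they grow with $t$ within an epoch. Entries outside the masked rows and columns do not change during the epoch. Hence, at query times,
$$F(\mathbf B_{j+1}(t))\le F(\mathbf B_j(t)), \tag{2}$$
$$F(\mathbf B_j(t))\le F(\mathbf B_j(t'))\quad\text{if }t'\le t\text{ share a level-}j\text{ epoch}. \tag{3}$$

Level $j$ stores a query time $t_j$ and an estimate $y_j$ of $F_j:=F(\mathbf B_j(t_j))$. We fix $y_{L+1}=F_{L+1}=n\psi(0)$ and take $t_{L+1}$ to be the current time.

**Algorithm 1** LEDGER

**Input:** a query at time $t$. **Output:** an estimate of $C_\varphi(G)$.

1. Let $j$ be the largest level whose $t_j$ is undefined or lies in an earlier level-$j$ epoch than $t$. If there is none, let $j=-1$.
2. While $j\ge0$:
   - *Refresh.* Apply Lemma 5 to $\mathbf B_{j+1}(t_{j+1})$ and $\mathbf B_j(t)$, with $\mathcal U=\mathcal X_{j+1}(t)$, to obtain $d$. Set $t_j\leftarrow t$ and $y_j\leftarrow y_{j+1}+d$.
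   - If $j<L$ and $d<-\theta y_{j+1}$, *reject* and set $j\leftarrow j+1$. Otherwise *accept* and set $j\leftarrow j-1$.
3. Return $y_0$.

Whenever level $j$ is refreshed, $t_{j+1}$ lies in the current epoch of level $j+1$, so Lemma 5 applies.

### 4.3 Proof and Analysis

Lemmas 6 and 7 assume that every call to Lemma 5 meets its error bound. Each call does so w.h.p. conditionally on the entire past. Lemma 7 bounds the number of calls up to the first error by a polynomial. A union bound therefore justifies the assumption, including for adaptive updates.

#### 4.3.1 Effectiveness

**Lemma 6. Effectiveness of LEDGER.** *An acceptance at level $j$ implies $F_j\ge(1-2\theta)F_{j+1}$. A rejection implies $F_j\le(1-\theta/2)F_{j+1}$. The output is within a factor $1\pm\eta$ of $C_\varphi(G)$.*

*Proof.* We use induction over iterations. At the start of each iteration, and at termination, every level $i$ with $j<i\le L$ has been refreshed and accepted since level $i+1$ was last refreshed. Since $(1-2\theta)^{L+1}\ge1/2$, the induction hypothesis gives $F_i\le2F_{j+1}$ for all $i>j$. Summing the errors of the stored differences,
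$$|y_{j+1}-F_{j+1}|\le\sum_{i=j+1}^L\kappa(F_i+F_{i+1})\le4\kappa(L+1)F_{j+1}=\frac\eta{20}F_{j+1}. \tag{4}$$
At termination $j=-1$, and (4) is the claim about the output.

Level $L$ always accepts, and $F_L\ge F_{L+1}$. If a level $j<L$ accepts, then
$$(1+\kappa)F_j-(1-\kappa)F_{j+1}\ge d\ge-1.05\,\theta F_{j+1}.$$
If it rejects, then
$$(1-\kappa)F_j-(1+\kappa)F_{j+1}\le d<-0.95\,\theta F_{j+1}.$$
Both claims follow from $\kappa\le\theta/20$. □

#### 4.3.2 Efficiency

**Lemma 7. Complexity of LEDGER.** *The amortized time is $b\beta L^3(\log n)^{O(\sqrt{\beta L/\eta})}$.*

*Proof.* Suppose level $j-1$ rejects. By Lemma 6 and (2), the ensuing refresh multiplies $F_j$ by at most $1-\theta/2$. By (3), no refresh within the same epoch increases $F_j$. Since $F_j\in[n\psi(0),e^\beta n\psi(0)]$, there are $O(\beta L)$ such refreshes per level-$j$ epoch. At most one more per epoch is the first refresh of a query.

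Every other refresh immediately follows an acceptance one level higher. So each refresh counted above begins a descending run of at most $L+1$ refreshes. By Lemma 5, each refresh in that run costs $O(\min\{b^{j+1},n+T\})\cdot S$, where $S=(\log n)^{O(\sqrt{\beta L/\eta})}$.

There are at most $T/b^j+1$ level-$j$ epochs. Summing over the levels gives total time $O(\beta L^3b(n+T)S)$. □

*Proof of Theorem 2.* Apply Lemmas 6 and 7 with
$$L=\big\lceil(\log n/\log\log n)^{2/3}(\eta/\beta)^{1/3}\big\rceil. \qquad\square$$

#### 4.3.3 From spectral sums to eigenvalues

*Proof of Theorem 3.* Answer $0$ when the network is empty. Otherwise $\lambda_1\ge1$. By induction, the previous estimate $\tilde s_1$ lies between the previous $\lambda_1$ and twice that value. One update changes $\lambda_1$ by at most $1$. So the least power of two $\Lambda\ge\tilde s_1+1$ satisfies
$$\lambda_1\le\Lambda\le4\lambda_1+6\le10\lambda_1.$$

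Let $\gamma=\varepsilon/100$. For each of the $O(\log n)$ possible values of $\Lambda$, and each multiple $z$ of $\gamma\Lambda$ in $[-\Lambda,2\Lambda]$, run Theorem 2 with
$$\varphi_z(x)=\mathrm{sp}_a(x-z),\qquad a=\frac{\ln n}{\gamma\Lambda},\qquad\eta=\gamma.$$
Every copy receives all updates, but only the copies with the current $\Lambda$ are queried. Since $\beta/\eta=O(\varepsilon^{-2}\log n)$, the time is as stated. From the answers $y_z$, define
$$\tilde s_r=\min_z\Big(z+\frac{y_z}{(1-\gamma)r}\Big).$$

For every $z$ we have $rs_r\le rz+\sum_i(\lambda_i-z)_+$, so (1) gives $\tilde s_r\ge s_r$.

For the upper bound, choose a grid point $z\in[\lambda_r+\gamma\Lambda,\lambda_r+2\gamma\Lambda]$. By (1) with $u=\gamma\Lambda$,
$$C_{\varphi_z}(G)\le\sum_i(\lambda_i-\lambda_r)_++\gamma\Lambda=r(s_r-\lambda_r)+\gamma\Lambda.$$
Since $s_r-\lambda_r\le2\Lambda$,
$$\tilde s_r\le\lambda_r+2\gamma\Lambda+(1+3\gamma)(s_r-\lambda_r+\gamma\Lambda)\le s_r+10\gamma\Lambda\le s_r+\varepsilon\lambda_1.$$
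The functions $\varphi_z(-x)$ handle $-\mathbf A$ in the same way. □

*Proof of Corollary 4.* For part 1, let $k=\lfloor(1+\alpha)i\rfloor$. The average of $\lambda_i,\dots,\lambda_k$ equals $(ks_k-(i-1)s_{i-1})/(k-i+1)$. Since $k/(k-i+1)\le2/\alpha$, Theorem 3 with accuracy $\alpha\varepsilon/2$ gives this average to within $\varepsilon\lambda_1$.

For part 2, run Theorem 3 with accuracy $\varepsilon/4$ and take its current $\Lambda$. If $\Lambda\le40\varepsilon^{-1}\ln n$, query a copy of Theorem 2 with $\varphi=\exp$ and $\eta=\varepsilon/2$. This gives $\nu\pm\varepsilon$. Otherwise $\ln n\le\varepsilon\lambda_1/4$. Because $\lambda_1-\ln n\le\nu\le\lambda_1$, we then have $|\tilde s_1-\nu|\le\varepsilon\lambda_1/2\le\varepsilon\nu$. □

## 5 RELATED WORK

**Tracking Connectivity Measures.** Chen and Tong [8] track eigen-functions by perturbation theory. CONTAIN [7] and later projection methods [13] update a low-dimensional eigenspace. Closest in spirit to Lemma 5 are the Krylov updates of matrix functions by Beckermann, Kressner and Schweitzer [3], applied to network robustness by Massei and Tudisco [15]. We take from them the idea of working in the space generated by the update. Their methods construct that space through matrix-vector products with the network, while we only sample its Gram matrix.

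**Dynamic and Sublinear Spectral Algorithms.** The closest dynamic bounds are those for the largest eigenvalue [1, 6], discussed in Section 1. They apply to matrices beyond adjacency matrices. Static algorithms for spectral sums are studied in [16]. Sampling [5] and sketching [18] approximate every eigenvalue with error $\varepsilon\|\mathbf A\|_F$, which is of order $\varepsilon\sqrt n$ even on a bounded-degree network. Random walks approximate the normalized spectrum in Wasserstein distance [10], but that distance does not detect $o(n)$ outlying eigenvalues.

**Techniques.** The smooth splitting is the IMS localization formula of mathematical physics [17], and we bound its error by a conjugation argument in the style of Combes and Thomas [11]. Sparsifying matrix polynomials by sampling walks appears in [9], and our two-sided sample weights follow the balance heuristic of [20]. We use the logarithmic method [4] and, as in dynamic vertex sparsifiers [12], treat recently updated nodes separately. The ingredients we believe to be new are the low-rank cutoff of Lemma 10 and its use to cancel the far part of a convex spectral sum in a dynamic network.

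## 6 CONCLUSIONS

At any fixed accuracy, all top-$r$ eigenvalue averages and the natural connectivity of an undirected network can be tracked in $n^{o(1)}$ amortized time, with no assumption on eigen-gap, rank or degrees. Under OMv, this cannot extend to relative error $n^{-2}$.

The result is asymptotic. Its constants are large, and we report no experiments. The guarantee concerns the value of a measure, and does not give relative accuracy for the much smaller impact of a single node or edge. It remains open whether Theorem 3 holds with update time polynomial in $\log n$ and $1/\varepsilon$.

## 7 APPENDIX: PROOF OF LEMMA 5

Let $\mathbf P$ be the coordinate projector onto $\mathcal U$. By hypothesis, $0\preceq\mathbf B,\mathbf B'\preceq\mathbf I$, and the difference $\mathbf\Delta=\mathbf B'-\mathbf B$ vanishes outside the rows and columns of $\mathcal U$.

### 7.1 Sampling Access

A *$\rho$-sampler* for a possibly rectangular matrix $\mathbf M$ writes it as a sum of *terms*. Each term $e$ is a value $m_e$ at one position, and several terms may share a position. Terms carry numbers $p_e,q_e>0$ such that
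$$\sum_{e\text{ in any one row}}p_e\le1,\qquad\sum_{e\text{ in any one column}}q_e\le1,\qquad m_e^2\le\rho^2p_eq_e.$$
A *draw* from a row returns each of its terms with probability $p_e$, and nothing with the remaining probability. A draw from a column uses $q_e$. A returned term comes with its position and with $m_e,p_e,q_e$.

A zero-one matrix with at most one nonzero entry per row and column has a $1$-sampler. Samplers can be transposed and scaled. Given a $\rho_1$-sampler and a $\rho_2$-sampler, we obtain:

- a $\rho_1\rho_2$-sampler for the product, by drawing in succession and multiplying the values of $m$, $p$ and $q$;
- a $(\rho_1+\rho_2)$-sampler for the sum, by using summand $i$ with probability $\rho_i/(\rho_1+\rho_2)$.

**Lemma 8.** *With polylogarithmic amortized update time, and setup time $(1+|\mathcal U|+t-t')\log^{O(1)}n$, the matrices $\mathbf B$ and $\mathbf B'$ have $O(\log n)$-samplers whose draws take polylogarithmic time.*

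*Proof.* First consider a fixed graph with adjacency matrix $\mathbf H$, where $\|\mathbf H\|\le\Lambda$. In near-linear time, compute on its non-isolated nodes
$$\mathbf x=\sum_{k=0}^{\lceil\log_2n\rceil}(\mathbf H/2\Lambda)^k\mathbf 1 .$$
The first omitted term has entries at most $1$, so $\mathbf H\mathbf x\le2\Lambda\mathbf x$ entrywise. For an edge $uv$, give position $(u,v)$ the numbers $p=\mathbf x(v)/(2\Lambda\mathbf x(u))$ and $q=\mathbf x(u)/(2\Lambda\mathbf x(v))$. This is a $2\Lambda$-sampler. It survives edge deletions, since we can return nothing when a deleted edge is drawn.

Keep the edges of $G$ in $O(\log n)$ groups, merged as in a binary counter. Group $i$ has at most $2^i$ edges and is rebuilt at most once per $2^i$ insertions. Process pending updates only at query times: first mark the deleted edges, then insert the new edges that are still present. Rebuilding discards marked edges. Every group is therefore built from a subgraph of a network with $\lambda_1\le\Lambda$, and has a $2\Lambda$-sampler. Their sum is an $O(\Lambda\log n)$-sampler for $\mathbf A(t)$.

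The network at time $t'$ is obtained from the current one by removing a subgraph of the current network and adding a subgraph of the old one. Each subgraph has at most $t-t'$ edges and norm at most $\Lambda$, so we build its sampler directly. Scaling, adding the identity and multiplying by the masks completes the construction. □

**Lemma 9.** *Let $\mathbf M$ be a symmetric $N\times N$ matrix with a $\rho$-sampler, and let $0<\sigma\le\rho$. Using $s=O(\rho^2\sigma^{-2}\log(nN))$ draws per row and column, one obtains a symmetric $\tilde{\mathbf M}$ with $O(sN)$ nonzero entries such that w.h.p. $\|\tilde{\mathbf M}-\mathbf M\|\le\sigma$.*

*Proof.* Whenever a term $e$ is drawn, add $m_e/(s(p_e+q_e))$ at its position. The result is a sum of independent matrices $\mathbf Z_k$ with total expectation $\mathbf M$, and $\|\mathbf Z_k\|\le\rho/(2s)$. The matrix $\sum_k\mathbb E\,\mathbf Z_k\mathbf Z_k^\top$ is diagonal, with entries
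$$\sum_{e\text{ in the row}}\frac{m_e^2}{s(p_e+q_e)}\le\frac{\rho^2}s\sum_{e\text{ in the row}}p_e\le\frac{\rho^2}s .$$
The same bound holds for $\sum_k\mathbb E\,\mathbf Z_k^\top\mathbf Z_k$.

The matrix Bernstein inequality [19] applies to independent centered summands of norm at most $a$ whose two variance matrices have norm at most $v$. It bounds the probability of a deviation $\sigma$ by $2N\exp(-\sigma^2/(2v+2a\sigma/3))$. Apply it with $a=\rho/s$ and $v=\rho^2/s$, then symmetrize. □

### 7.2 A Low-Rank Cutoff

Set
$$\delta=1/\lceil12\beta/\kappa\rceil,\qquad D=\lceil14/\sqrt\delta\rceil,\qquad\mu=2^{-D},\qquad\tau=\frac{\pi}{2\ln(1/\mu)}.$$
Then $D=O(\sqrt{\beta/\kappa})$ and $36\tau^2\le\delta$.

Let $\mathbf W$ range over all words of length $|\mathbf W|\le D$ in the letters $\mathbf B,\mathbf B'$, including the empty word. Let $\mathbf\Psi$ be the matrix with columns $2^{-|\mathbf W|}\mathbf W\mathbf e_u$ for $u\in\mathcal U$. It has $N\le2^{D+1}|\mathcal U|$ columns, and
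$$\mathbf\Psi\mathbf\Psi^\top=\sum_{\mathbf W}4^{-|\mathbf W|}\mathbf W\mathbf P\mathbf W^\top\preceq2\mathbf I.$$
Define
$$\mathbf K=\mu\mathbf I+\mathbf\Psi\mathbf\Psi^\top,\qquad\mathbf S=\sin\big(\tau\ln(\mathbf K/\mu)\big),\qquad\mathbf C=\cos\big(\tau\ln(\mathbf K/\mu)\big).$$
Then $\mathbf S^2+\mathbf C^2=\mathbf I$. The matrix $\mathbf S$ selects the near part and has rank at most $N$, while $\mathbf C$ selects the far part.

**Lemma 10.** *For $\mathbf M\in\{\mathbf B,\mathbf B'\}$,*
$$\|\mathbf S\mathbf M\mathbf S+\mathbf C\mathbf M\mathbf C-\mathbf M\|\le\delta,\qquad\text{and}\qquad\|\mathbf C\mathbf\Delta\mathbf C\|\le\delta.$$

*Proof.* Consider $\mathbf M\mathbf K\mathbf M$. The words of length less than $D$ contribute at most $4\mathbf\Psi\mathbf\Psi^\top$. The $2^D$ words of length $D$ contribute at most $\mu\mathbf I$, and so does $\mu\mathbf M^2$. Hence $\mathbf M\mathbf K\mathbf M\preceq4\mathbf K$, which means
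$$\|\mathbf K^{-1/2}\mathbf M\mathbf K^{1/2}\|=\|\mathbf K^{1/2}\mathbf M\mathbf K^{-1/2}\|\le2.$$

The function $\mathbf\Gamma(\omega)=\mathbf K^\omega\mathbf M\mathbf K^{-\omega}$ is entire, and its norm depends only on $\operatorname{Re}\omega$. By the three-lines theorem, its norm is at most $2$ for $|\operatorname{Re}\omega|\le1/2$. By Cauchy's estimate, its $k$-th Taylor coefficient at $0$ has norm at most $2\cdot2^k$. Since $\mathbf C\pm i\mathbf S=(\mathbf K/\mu)^{\pm i\tau}$,
$$\mathbf S\mathbf M\mathbf S+\mathbf C\mathbf M\mathbf C=\tfrac12\big(\mathbf\Gamma(i\tau)+\mathbf\Gamma(-i\tau)\big).$$
The odd Taylor terms cancel, so this differs from $\mathbf M$ by at most $2\sum_{k\ge1}(2\tau)^{2k}\le16\tau^2\le\delta$.

For the second claim, our choice of $\tau$ gives $\mathbf C=-\sin(\tau\ln\mathbf K)$. Since $\sqrt x\,|\ln x|\le2$ on $(0,3]$, we have $\|\mathbf C\mathbf K^{1/2}\|\le2\tau$. The inequalities $\mathbf K\succeq\mathbf P$ and $\mathbf K\succeq\mathbf M\mathbf P\mathbf M/4$ then give $\|\mathbf C\mathbf P\|\le2\tau$ and $\|\mathbf C\mathbf M\mathbf P\|\le4\tau$. Thus $\|\mathbf C\mathbf\Delta\mathbf P\|\le8\tau$.

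Finally, $\mathbf\Delta=\mathbf P\mathbf\Delta+\mathbf\Delta\mathbf P-\mathbf P\mathbf\Delta\mathbf P$ and $\|\mathbf\Delta\|\le1$. Therefore $\|\mathbf C\mathbf\Delta\mathbf C\|\le(16+16+4)\tau^2\le\delta$. □

### 7.3 Evaluating the Near Part

**Lemma 11.** *Let $\xi=\kappa e^{-\beta}/(4\beta)$, $z\in[0,1]$ and $\mathbf M\in\{\mathbf B,\mathbf B'\}$. In time $(1+|\mathcal U|)(\log n)^{O(D)}$, one can compute $\ell_z(\mathbf M)$ such that w.h.p.*
$$(1-\tfrac\kappa4)\operatorname{tr}_+\!\big(\mathbf S(\mathbf M-z)\mathbf S-\delta\big)\le\ell_z(\mathbf M)\le(1+\tfrac\kappa4)\operatorname{tr}_+\!\big(\mathbf S(\mathbf M-z)\mathbf S\big)+\xi.$$

*Proof.* We may assume $\mathcal U$ is nonempty, since otherwise $\mathbf S=\mathbf 0$. Note that $\beta$, $1/\kappa$ and $1/\delta$ are all at most $D^2$.

*Reduction to dimension $N$.* Let $g(x)=\sin(\tau\ln(1+x/\mu))/\sqrt x$ for $x>0$, and $g(x)=0$ otherwise. Put
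$$\mathbf G=\mathbf\Psi^\top\mathbf\Psi,\qquad\mathbf H=\mathbf\Psi^\top(\mathbf M-z)\mathbf\Psi,\qquad\mathbf R=g(\mathbf G)\,\mathbf H\,g(\mathbf G).$$
Write $\mathbf\Psi=\mathbf X\mathbf\Sigma\mathbf Y^\top$ for the thin singular value decomposition. Then $\mathbf S=\mathbf X\mathbf\Sigma g(\mathbf\Sigma^2)\mathbf X^\top$ and $\mathbf\Psi g(\mathbf G)=\mathbf X\mathbf\Sigma g(\mathbf\Sigma^2)\mathbf Y^\top$. So $\mathbf R$ and $\mathbf S(\mathbf M-z)\mathbf S$ have the same nonzero eigenvalues. In particular, $\|\mathbf R\|\le1$.

*Approximating $\mathbf R$.* By Lemma 8 and the sum and product rules, $\mathbf G$ and $\mathbf H$ have $(\log n)^{O(D)}$-samplers. For any desired error $\sigma=2^{-O(D)}$, Lemma 9 gives sparse approximations $\tilde{\mathbf G},\tilde{\mathbf H}$ in time $N(\log n)^{O(D)}$.

For $x>0$ we have $|g'(x)|\le3/(2\mu\sqrt x)$, so $|g(x)-g(y)|\le3\sqrt{|x-y|}/\mu$. By Jackson's theorem, there is a polynomial $\tilde g$ of degree $k$ within $O(1/(\mu\sqrt k))$ of $g$ on $[-1,3]$. Its Chebyshev coefficients on this interval are $O(1/\mu)$. By the three-term recurrence, the $j$-th Chebyshev polynomial is $O(j^2)$-Lipschitz on symmetric matrices of norm at most $1$. Hence
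$$\|\tilde g(\tilde{\mathbf G})-g(\mathbf G)\|=O\big((k^{-1/2}+k^3\sigma)/\mu\big).$$
Also $\|g(\mathbf G)\|=O(1/\mu)$ and $\|\mathbf H\|\le2$. Choosing first $k=2^{O(D)}$ and then $\sigma=2^{-O(D)}$, we ensure that $\tilde{\mathbf R}=\tilde g(\tilde{\mathbf G})\tilde{\mathbf H}\tilde g(\tilde{\mathbf G})$ is within $\delta/4$ of $\mathbf R$. Multiplying a vector by $\tilde{\mathbf R}$ takes time $N(\log n)^{O(D)}$.

*Taking the trace.* Let $\zeta=\xi/(2N)$ and $a=4\delta^{-1}\ln(2/\zeta)$. By (1), the function $\mathrm{sp}_a(x-\delta/2)$ lies between $(x-\delta/2)_+$ and $(x-\delta/4)_++\zeta/2$. It is analytic and $O(1)$ within distance $1/a$ of $[-2,2]$, so its Chebyshev series reaches error $\zeta/4$ at degree $O(a\log(a/\zeta))$. Adding $\zeta/4$ to this truncation gives a polynomial $h$, of degree polynomial in $D$ and $\log n$, with
$$(x-\delta/2)_+\le h(x)\le(x-\delta/4)_++\zeta\qquad\text{on }[-2,2].$$
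Thus $h(\tilde{\mathbf R})\succeq0$, and Weyl's inequality gives
$$\operatorname{tr}_+(\mathbf R-\delta)\le\operatorname{tr}h(\tilde{\mathbf R})\le\operatorname{tr}_+\mathbf R+\xi/2.$$
For a positive semidefinite matrix, averaging its quadratic form over $O(\kappa^{-2}\log n)$ Gaussian vectors gives its trace within a factor $1\pm\kappa/4$ w.h.p. [2]. Let $\ell_z(\mathbf M)$ be this estimate for $h(\tilde{\mathbf R})$. □

### 7.4 Cancelling the Far Part

*Proof of Lemma 5.* We have $\operatorname{tr}_+\mathbf Z=\max\{\operatorname{tr}\mathbf X\mathbf Z:0\preceq\mathbf X\preceq\mathbf I\}$. So $\operatorname{tr}_+$ is monotone in the semidefinite order and subadditive. Moreover,
$$\operatorname{tr}_+(\mathbf S\mathbf Z\mathbf S)+\operatorname{tr}_+(\mathbf C\mathbf Z\mathbf C)\le\operatorname{tr}_+\mathbf Z, \tag{5}$$
because $\mathbf S\mathbf X_1\mathbf S+\mathbf C\mathbf X_2\mathbf C$ is feasible whenever $\mathbf X_1$ and $\mathbf X_2$ are.

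Define $f_z=\operatorname{tr}_+(\mathbf C(\mathbf B-z)\mathbf C-\delta)$. The algorithm never computes this number. By Lemma 10, for *both* $\mathbf M=\mathbf B$ and $\mathbf M=\mathbf B'$,
$$\operatorname{tr}_+\big(\mathbf C(\mathbf M-z)\mathbf C-2\delta\big)\le f_z\le\operatorname{tr}_+\big(\mathbf C(\mathbf M-z)\mathbf C\big).$$
Add this to the bounds of Lemma 11. For the upper bound use (5). For the lower bound use subadditivity and the first part of Lemma 10. We obtain
$$(1-\tfrac\kappa4)\operatorname{tr}_+(\mathbf M-z-4\delta)\le\ell_z(\mathbf M)+f_z\le(1+\tfrac\kappa4)\operatorname{tr}_+(\mathbf M-z)+\xi. \tag{6}$$

Let $\hat\psi$ interpolate $\psi$ linearly at the multiples of $\delta$, and let it equal $\psi(0)$ on the negative reals. Since $\psi$ is convex and nondecreasing,
$$\hat\psi(x)=\psi(0)+\sum_{z\in\{0,\delta,\dots,1-\delta\}}w_z(x-z)_+,$$
where $w_z\ge0$ and $\sum_zw_z\le\psi'(1)\le\beta e^\beta\psi(0)$. In particular, $\xi\sum_zw_z\le\kappa F(\mathbf M)/4$. For $x\in[0,1]$, the bound $\psi'\le\beta\psi$ gives
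$$\hat\psi(x)\le e^{\beta\delta}\psi(x),\qquad\hat\psi(x-4\delta)\ge e^{-4\beta\delta}\psi(x).$$

Multiply (6) by $w_z$, sum over $z$, and add $n\psi(0)$. Since $\beta\delta\le\kappa/12$,
$$(1-\kappa)F(\mathbf M)\le\sum_zw_z\ell_z(\mathbf M)+\Big(n\psi(0)+\sum_zw_zf_z\Big)\le(1+\kappa)F(\mathbf M).$$
The term in large parentheses is the same for $\mathbf B$ and $\mathbf B'$. Hence
$$d=\sum_zw_z\big(\ell_z(\mathbf B')-\ell_z(\mathbf B)\big)$$
has the required accuracy. Computing it takes the setup of Lemma 8 and $2/\delta$ calls to Lemma 11, which is within the stated time. □
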